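\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{How Far Can Decentralized Probabilistic Auto-Scaling Be Improved?\\ Memory, Crashes and Turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caprarescu, Kaslik and Petcu showed that the stateless auto-scaling algorithm DEPAS brings the load within relative error $\e$ of its target, with probability $1-\eta$, once there are of order $\e^{-2}\ln(1/\eta)$ nodes. We study how far this size can be reduced by synchronous nodes that observe only the average load, but have unlimited memory and pass any state to the nodes they create. Each node crashes independently with probability $\f$ per cycle, the workload varies within a factor of two, and a fraction $\theta\ge\f$ of the system may be replaced on purpose in each cycle. For small $\f$, $\eta\le\f^2$ and $\e\le\min\{c\f,\theta^2\}$, with a freely chosen initial state and between $1/\f$ and $\eta^{-(\f/\e)^2}$ cycles, the optimal size is of order $\big(\f/\theta+\f\ln(1/\f)\big)\,\e^{-2}\ln(1/\eta)$. In this regime DEPAS is thus optimal up to a constant when replacements are as rare as crashes. More frequent replacements improve on it by a factor of up to order $1/(\f\ln(1/\f))$, and no more.
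\end{abstract}

\end{frontmatter}

\section{Introduction}

A service that rents its machines from a cloud has to keep their number proportional to a changing workload. A central manager can do this accurately, but the whole service then depends on that manager. The decentralized probabilistic auto-scaling algorithm (DEPAS) \cite{depas} does without one. Every node reads the average load and tosses a coin to decide whether to add a node or remove itself.

Caprarescu, Kaslik and Petcu \cite{ckp} computed how large a system must be for these coins to average out. Suppose that one cycle must bring the load within relative error $\e$ of the desired value with probability $1-\eta$. Their Chernoff--Hoeffding analysis gives a sufficient size of order $\e^{-2}\ln(1/\eta)$. It leaves open whether another algorithm could do better with the same observations and actions.

DEPAS ignores one resource. A node that adds another node chooses the state in which it starts, so relatives can coordinate without exchanging any later message. If nodes never fail, this trivializes the problem: nodes that know their ranks and the system size can scale to the nearest integer and update both numbers. A single unnoticed crash makes those numbers wrong. Since fault tolerance is a main reason for decentralizing, the relevant question is how much inherited coordination can survive crashes.

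We let every node crash with probability $\f$ per cycle. In each cycle, the algorithm may remove a fraction $\theta\ge\f$ of the system beyond what the workload requires. We call $\theta$ the turnover. We prove that, up to absolute constant factors, the minimum system size over all algorithms is
\begin{equation}\label{eq:main}
\left(\frac{\f}{\theta}+\f\ln\frac1\f\right)\frac{\ln(1/\eta)}{\e^2}.
\end{equation}
This holds for small $\f$, high confidence ($\eta\le\f^2$) and narrow load intervals ($\e\le\min\{c\f,\theta^2\}$). The workload varies within a factor of two, the initial state is chosen by the designer, and the number of cycles is between $1/\f$ and $\eta^{-(\f/\e)^2}$. In this regime, Eq.~(\ref{eq:main}) has three consequences.
\begin{itemize}
\item[(i)] Among algorithms that never mix additions and removals in one cycle, DEPAS is optimal up to a constant factor (for $\e\le\f^2$). Memory, identifiers and shared random bits do not help.
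\item[(ii)] Replacing healthy nodes, which looks like wasteful oscillation, reduces the required size by a factor that tends to infinity as $\f\to0$, for any fixed $\theta>0$.
\item[(iii)] Even with unlimited turnover, the required size exceeds that of a crash-proof central manager by a factor of order at least $\ln(1/\f)$.
\end{itemize}

The lower bound comes from a conflict between two needs. A family of nodes may be missing because its ancestor crashed, so each family has to follow the load by itself, and each makes its own rounding error. This calls for few, large families. But a family can grow large only by departing from the load. Hardy's inequality turns the conflict into a logarithm. The matching algorithm arranges the genealogy along a dyadic tree of the grid.

Section~\ref{sec:model} defines the model and places DEPAS in it. The lower bounds are proved in Section~\ref{sec:analysis}, and the algorithm is given and analyzed in Section~\ref{sec:alg}. Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:conclusion} states what remains open.

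\section{Decentralized auto-scaling with memory and crashes}
\label{sec:model}

As in \cite{ckp}, the nodes have equal capacities, act in synchronous cycles and know the average load $L$ exactly. The aim is to keep $L$ in $(L_0-\delta,L_0+\delta)$ with probability $P_0$. We measure the workload $W_t$ of cycle $t$ in nodes, so that $N$ nodes have average load $L_0W_t/N$. Table~\ref{table:notations} collects the notation. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\begin{table}[h]
\caption{Notations}\label{table:notations}
\begin{tabularx}{\textwidth}{|l|X|}
\hline
$n$ & Size parameter: all workloads lie in $[n,2n]$, with $n$ a positive integer\\
$\e=\delta/L_0$ & Allowed relative error of the load, $0<\e<1$\\
$\eta=1-P_0$ & Allowed failure probability of a cycle\\
$\f$, $q=1-\f$ & Crash and survival probabilities of a node in one cycle\\
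$\theta\in(0,\infty]$ & Turnover\\
$H$ & Number of cycles covered by the guarantee\\
$N_t$, $R_t$ & Number of nodes after cycle $t$, and number of self-removals in cycle $t$\\
\hline
\end{tabularx}
\end{table}

An algorithm consists of a measurable node rule and a finite, nonempty, possibly random initial configuration. Both may depend on all the parameters, and the state space is arbitrary. In particular, the nodes may start with identifiers and a common random string. Cycle $t\ge1$ has three steps.
\begin{enumerate}
\item Every node reads $\rho_t=L/L_0=W_t/N_{t-1}$.
\item Using its state, $\rho_t$ and private coins, every node updates its state, adds finitely many nodes in states of its choice, and may remove itself.
\item Every node now present crashes with probability $\f$, independently of everything else. No node is notified.
\end{enumerate}

\begin{definition}
Cycle $t$ is \emph{correct} if $N_t>0$ and $|W_t/N_t-1|<\e$. It is \emph{$\theta$-correct} if, in addition,
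$$R_t\le (N_{t-1}-W_t)^++\theta n .$$
An algorithm is \emph{$(\e,\eta,\theta)$-correct at size $n$ for $H$ cycles} if, for every fixed sequence of workloads in $[n,2n]$, each cycle $t\le H$ is $\theta$-correct with probability at least $1-\eta$.
\end{definition}

The value $\theta=\infty$ places no restriction on removals. At the other extreme, call an algorithm \emph{non-mixing} if none of its cycles contains both an addition and a removal. We adapt DEPAS to crashes by letting it act in every cycle and compensate for the expected loss. Each node turns into $\lfloor\rho_t/q\rfloor$ or $\lceil\rho_t/q\rceil$ nodes, with mean $\rho_t/q$, and removes itself only if this number is zero. Theorem~\ref{th:depas} is the counterpart of the guarantee in \cite{ckp}.

\begin{theorem}\label{th:depas}
Let the workloads lie in $[n,2n]$.
\begin{itemize}
\item[a.] If $\e\le\f/3$, every correct cycle of a non-mixing algorithm is $\f$-correct.
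\item[b.] DEPAS is non-mixing, and its cycle $t$ is correct with probability at least $1-2e^{-\e^2n/12}-te^{-n}$.
\end{itemize}
\end{theorem}

\begin{proof}
In a correct cycle with $\e\le\f/3$ we have $W_t-N_t<\e N_t\le3\e n\le\f n$. If there are removals, there are no additions, so $R_t\le N_{t-1}-N_t$. This proves a.

DEPAS only removes when $\rho_t<q$ and only adds otherwise. Given a past with $N_{t-1}>0$, the variable $N_t$ is a sum of independent Bernoulli variables with total mean $W_t\ge n$. Hence $N_t=0$ with probability at most $e^{-n}$. By Chernoff's bound, $|N_t-W_t|\ge\e W_t/2$ with probability at most $2e^{-\e^2n/12}$. This proves b.
\end{proof}

\section{Theoretical analysis}
\label{sec:analysis}

Throughout this section, $\f$ is sufficiently small, $\eta\le\f^2$, and we fix an algorithm that is $(\e,\eta,\theta)$-correct at size $n$ for $H\ge1/\f$ cycles. Put
$$\Delta=2\e n,\qquad k=\left\lfloor\tfrac1{20}\ln(1/\eta)\right\rfloor\ge1 ,$$
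so that $11^k\le\eta^{-1/8}$. Call a finite real vector $h$ \emph{small} if $h=h'+h''$, where $h'$ and $h''$ have disjoint supports and
$$\sum_u h'(u)^2\le16\Delta^2/k,\qquad \sum_u|h''(u)|\le4\Delta .$$
We will write the error of a cycle as a weighted sum of fair coins. The first lemma, a form of Montgomery-Smith's lower tail estimate \cite{ms}, says that the weights must then be small.

\begin{lemma}\label{lem:coins}
Let the $\xi_u$ be independent and uniform on $\{0,1\}$, and let $b\in\mathbb R$. If $P\big(|b+\sum_u\xi_uh(u)|>\Delta\big)\le11^{-k}$, then $h$ is small.
\end{lemma}

\begin{proof}
The sum $S=\sum_u(2\xi_u-1)h(u)$ is symmetric, so $P(S>2\Delta)\le11^{-k}$. Sort the coordinates by decreasing absolute value and deal them cyclically into $k$ groups. Let $S_j$ be the part of $S$ in group $j$, and let $s_j^2=\E S_j^2$. Since $\E S_j^4\le3s_j^4$, the Paley--Zygmund inequality and symmetry give $P(S_j\ge s_j/2)\ge3/32>1/11$. The groups are independent, so $\sum_js_j\le4\Delta$.

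Let $h''$ consist of the $k$ largest coordinates and $h'$ of the others. Then $\sum|h''|\le\sum_js_j$. The cyclic dealing also gives $s_j^2\ge\frac1k\sum h'^2$ for every $j$. Both bounds follow.
\end{proof}

Nodes can influence one another through the load. To remove this interaction, we consider runs in which the readings are prescribed. Fix an integer $T$ with
\begin{equation}\label{eq:T}
2\le T\le H-1,\qquad \e T^2\le1/200 .
\end{equation}
The \emph{quiet run} executes cycle~1 with $W_1=1.1n$. In cycles $2,\dots,T$ it supplies independent readings $\rho_s$, uniform on $[1,1+1/(20T)]$. For $2\le t\le T$, the \emph{test run at $t$} follows the quiet run through cycle $t$. It then ends with one cycle whose reading is independent and uniform on $[1,3/2]$. In these runs we define $W_s=\rho_sN_{s-1}$. The next lemma transfers the guarantee from fixed workloads to these runs.

\begin{lemma}\label{lem:runs}
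In each of these runs, with probability at least $1-3T\eta$, all cycles are $\theta$-correct. In that case $n\le N_s\le2n$ and $|N_s-\rho_sN_{s-1}|\le\Delta$ for every cycle $s$ of the run.
\end{lemma}

\begin{proof}
Let $J_s$ be the interval from which $\rho_s$ is drawn, and let $J_s^+$ be $J_s$ widened by $2\e$ at each end. For comparison, draw a workload in advance, with $W_1=1.1n$ and independent ratios $W_s/W_{s-1}$ uniform on $J_s^+$. By (\ref{eq:T}) it stays in $[n,2n]$. Under this workload, each cycle fails to be $\theta$-correct with probability at most $\eta$.

In the comparison process, $\rho_s=yW_s/W_{s-1}$ with $y=W_{s-1}/N_{s-1}$. If cycle $s-1$ was correct, then $|y-1|<\e$ and $yJ_s^+\supseteq J_s$. Given the past, $\rho_s$ then has density at least $1/((1+\e)(|J_s|+4\e))$ on $J_s$. Given the reading, the two processes make the same transition. Therefore, on histories through cycle $s$ whose earlier cycles are correct, the density of the run with respect to the comparison process is at most
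$$\big((1+\e)(1+80\e T)\big)^T\le e^{81\e T^2}\le2 .$$
So $s$ is the first cycle of the run that is not $\theta$-correct with probability at most $2\eta$. Summing over at most $T+1$ cycles proves the first claim.

If all cycles are correct, then $N_s$ equals $1.1n\,\rho_2\cdots\rho_s$ divided by $s$ factors from $(1-\e,1+\e)$. This lies in $[n,2n]$, and $|N_s-W_s|<\e N_s\le\Delta$.
\end{proof}

With prescribed readings, the behavior of a node depends only on its own line of ancestors. We may therefore execute cycles $2,3,\dots$ without crashes first and apply the crashes afterwards. The crash-free execution is a forest. It has one vertex $u$ for each node and each cycle $d(u)\ge2$ in which that node is present at step~3. For $d(u)>2$, the parent of $u$ is the same node in the preceding cycle or, for a new node, its creator in that cycle.

Independently for each vertex $u$, \emph{mark} it with probability $2\f$ and toss a fair coin $\xi_u\in\{0,1\}$. The vertex crashes if it is marked and $\xi_u=0$. The true survivors are the vertices with no crash on their ancestral path, including the vertex itself.

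A \emph{pivot} is a marked vertex with no marked proper ancestor. For a pivot $u$, let $Z_t(u)$ be the number of its descendants in cycle $t$ that would survive if $\xi_u=1$. Thus $Z_{d(u)}(u)=1$, and $Z_t(u)=0$ for $t<d(u)$. Let $\mathcal G_t$ contain all the information through cycle $t$, including the forest and the marks, except the coins of the pivots. A survivor descends from at most one pivot, so
\begin{equation}\label{eq:pivots}
N_t-\rho_tN_{t-1}=b_t+\sum_{u\text{ pivot},\ d(u)\le t}\xi_u\,h_t(u),\qquad h_t(u)=Z_t(u)-\rho_tZ_{t-1}(u).
\end{equation}
Here $b_t$ and $h_t$ are determined by $\mathcal G_t$. Given $\mathcal G_t$, the coins in the sum are independent and fair.

Let $A_t$ be the number of pivots with $Z_t(u)\ge1$, and put $B=64\Delta+1024\Delta^2/k$. The next lemma states that the families of the pivots must follow the load and must be few.

\begin{lemma}\label{lem:constraints}
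For each $2\le t\le T$, with probability at least $1-12T\eta^{7/8}$ in the quiet run, $h_t$ is small and $A_t\le B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:runs} and Markov's inequality,
$$P\big(|N_t-\rho_tN_{t-1}|>\Delta\mid\mathcal G_t\big)\le11^{-k}$$
outside an event of probability $3T\eta^{7/8}$. Outside that event, $h_t$ is small by (\ref{eq:pivots}) and Lemma~\ref{lem:coins}.

The same argument shows that, in the test run at $t$, the vector $h_{t+1}$ is small except with probability $3T\eta^{7/8}$. A small vector has at most $256\Delta^2/k+16\Delta=B/4$ coordinates of absolute value at least $1/4$.

If $Z$ is a positive integer and $\rho$ is uniform on $[1,3/2]$, then $\rho Z$ is at distance at least $1/4$ from the integers with probability $1/2$. Since $Z_{t+1}(u)$ is an integer, each of the $A_t$ pivots has $|h_{t+1}(u)|\ge1/4$ with probability at least $1/2$, given $\mathcal G_t$. With conditional probability at least $1/3$, at least a quarter of them do so. Hence $\frac13P(A_t>B)\le3T\eta^{7/8}$.
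\end{proof}

We can now bound the size of the system from below.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\f\le c$, $\eta\le\f^2$, $\e\le c\f$ and $H\ge1/\f$. Suppose that some algorithm is $(\e,\eta,\theta)$-correct at size $n$ for $H$ cycles.
\begin{itemize}
\item[a.] For every $\theta$, including $\theta=\infty$, we have $n\ge c\,\f\ln(1/\f)\,\e^{-2}\ln(1/\eta)$.
\item[b.] If $\theta\ge\f$ and $\e\le\theta^2$, then also $n\ge c\,(\f/\theta)\,\e^{-2}\ln(1/\eta)$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Case a.} Take $T=\lfloor\f^{-1/4}\rfloor$, which satisfies (\ref{eq:T}). Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:constraints} holds for all $2\le t\le T$. Then $P(\mathcal E^c)\le12T^2\eta^{7/8}\le12\f^{5/4}$. We estimate in two ways the sum
$$\Sigma=\sum_{u\text{ pivot}}\ \sum_{t=d(u)}^{T}\frac{Z_t(u)}{t-d(u)+1}.$$

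\noindent\textbf{a.1.} Suppose that $\mathcal E$ holds, and write $h_t=h'_t+h''_t$ accordingly. Fix a pivot $u$. Let $\alpha'_t$ and $\alpha''_t$ be the averages of $|h'_s(u)|$ and $|h''_s(u)|$ over $d(u)\le s\le t$. Any product of consecutive quiet readings is at most $2$, so $Z_t(u)\le2\sum_{s=d(u)}^t|h_s(u)|$. Using $2\alpha\le1+\alpha^2$ when $Z_t(u)\ge1$, we get
$$\frac{Z_t(u)}{t-d(u)+1}\le\mathbf 1\{Z_t(u)\ge1\}+(\alpha'_t)^2+2\alpha''_t .$$
Hardy's inequality \cite[Theorem 326]{hlp} states that $\sum_j\big((x_1+\dots+x_j)/j\big)^2\le4\sum_jx_j^2$ for nonnegative $x_j$. It gives $\sum_t(\alpha'_t)^2\le4\sum_th'_t(u)^2$. Also $\sum_t\alpha''_t\le(1+\ln T)\sum_t|h''_t(u)|$. Summing over the pivots, on $\mathcal E$ we have
\begin{equation}\label{eq:up}
\Sigma\le T\left(B+64\Delta^2/k+8\Delta(1+\ln T)\right).
\end{equation}

\noindent\textbf{a.2.} Fix $2\le s\le t\le T$. If $N_t\ge n$, choose a survivor $v$ of cycle $t$ uniformly at random. Let $\mathcal F$ be the event that $N_t\ge n$ and the ancestor of $v$ in cycle $s$ is a pivot. Given the forest and the set of crashed vertices, the other vertices are marked independently with probability $\f/q$. Consequently
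$$P(\mathcal F)\ge(1-3T\eta)\,\frac\f q\left(1-\frac\f q\right)^{s-2}\ge\frac\f2,\qquad P(\mathcal F\cap\mathcal E)\ge\frac\f2-12\f^{5/4}\ge\frac\f4 .$$
Given everything except the choice of $v$, the probability of $\mathcal F$ is at most $\frac1n\sum Z_t(u)$, where the sum is over the pivots with $d(u)=s$. The expectation of this sum times $\mathbf 1_{\mathcal E}$ is thus at least $\f n/4$. Since $T$ is large,
\begin{equation}\label{eq:down}
\E[\Sigma\,\mathbf 1_{\mathcal E}]\ge\frac{\f n}4\sum_{2\le s\le t\le T}\frac1{t-s+1}\ge\frac{\f n}{8}\,T\ln T .
\end{equation}

Comparing (\ref{eq:up}) and (\ref{eq:down}) yields
$$\tfrac18\f n\ln T\le1088\Delta^2/k+\Delta(72+8\ln T).$$
As $\Delta\le2c\f n$, the last term is at most half of the left side when $c$ is small. Substituting $\Delta=2\e n$ gives $n\ge c_1\f\ln(1/\f)\e^{-2}\ln(1/\eta)$, with $c_1>0$ independent of $c$.

\medskip
\noindent\textbf{Case b.} If $\theta>1/100$, the claim follows from Case a. Otherwise take $T=\lfloor1/(40\theta)\rfloor$, which satisfies (\ref{eq:T}). In the quiet run, $W_s\ge N_{s-1}$ for $s\ge2$. If all cycles are $\theta$-correct, then $N_1\ge n$ and at most $T\theta n\le n/40$ nodes remove themselves after cycle~1.

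When $N_1\ge n$, select $n$ of the nodes alive after cycle~1. By Markov's inequality, more than $n/4$ of them crash by cycle $T$ with probability at most $4\f T\le1/10$. Hence, with probability at least $3/4$, at least $n/2$ nodes are alive both after cycle~1 and after cycle $T$.

Condition on the forest and the crashes. Each of these nodes is marked in one of the cycles $2,\dots,T$ with probability $1-(1-\f/q)^{T-1}\ge\f T/4$, independently of the others. Its first mark is a pivot counted by $A_T$, and different nodes give different pivots. By Case a, $\f n\ge c_1\ln(1/\f)\ln(1/\eta)$ is large. Chebyshev's inequality therefore gives $P(A_T\ge\f Tn/16)\ge1/2$.

On the other hand, Lemma~\ref{lem:constraints} gives $P(A_T>B)\le12\f^{3/4}<1/2$. Thus $B\ge\f Tn/16$. Since $64\Delta\le\f Tn/32$ for small $c$, we obtain $1024\Delta^2/k\ge\f Tn/32$, which is the required bound.
\end{proof}

\begin{remark}
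Let $\f\le c$, $\eta\le\f^2$, $\e\le\f^2$ and $H\ge1/\f$. Theorems~\ref{th:depas}a and \ref{th:lower}b, with $\theta=\f$, show that every non-mixing algorithm needs $n\ge c\,\e^{-2}\ln(1/\eta)$. This is the order found for DEPAS in \cite{ckp}. The constant does not deteriorate as $\f\to0$, although $n=O(1/\e)$ suffices when $\f=0$.
\end{remark}

\begin{remark}
A crash-proof manager that sees which nodes are alive can provision $\lceil W_t/q\rceil$ of them in each cycle. For $\e\le\f$ and $\eta\le1/2$, Bernstein's inequality shows that it needs only $n=O(\f\,\e^{-2}\ln(1/\eta))$. Theorem~\ref{th:lower}a separates every algorithm of our model from this manager by a factor of order $\ln(1/\f)$.
\end{remark}

\section{An algorithm that attains the bounds}
\label{sec:alg}

The algorithm has two parameters: an integer $\ell\ge1$ and a power of two $m\ge2$. We require
$$K:=\ell m\le1/(2\f),$$
so that $q^K\ge1/2$. Nodes belong to \emph{teams} of size $O(\ell)$ that last $2\ell$ cycles. Teams found other teams along a fixed tree, and one copy of this tree is a \emph{clan}.

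\subsection{The tree}

The vertices are the points $(x,y)\in\{0,\dots,m-1\}^2$, and the root is $(0,0)$. Let $\nu(x)$ be the exponent of the largest power of two dividing $x$, with $\nu(0)=\infty$. The parent of a non-root vertex $(x,y)$ is $(x-1,y)$ if $\nu(x)\le\nu(y)$, and $(x,y-1)$ otherwise. Level $j$ consists of the vertices with $x+y=j$, ordered by $x$. For $-1\le j\le2m-1$ it has $\min\{j+1,2m-1-j\}$ vertices. The following properties match the two constraints of Lemma~\ref{lem:constraints}.

\begin{lemma}\label{lem:tree}
\begin{itemize}
\item[a.] The descendants of a vertex $v$ on any level form an interval. From the level of $v$ onwards, counting $v$ itself, their number changes by at most one between consecutive levels.
\item[b.] Any level, together with all its ancestors, has at most $Cm\ln m$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
The parent of a vertex with abscissa $x$ has abscissa $x-1$ or $x$, so the parent map is non-decreasing. The children of an interval $[x_1,x_2]$ therefore form an interval that contains $[x_1+1,x_2]$ and is contained in $[x_1,x_2+1]$. This proves a.

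Cut the square into aligned boxes of side $2^i$. By the parent rule, a path towards the root leaves a box only from its lower left corner, which it reaches in fewer than $2^{i+1}$ steps. A level meets at most $2m/2^i$ boxes. So for $2^{i+1}\le d<2^{i+2}$ it has at most $2m/2^i\le8m/d$ ancestors at distance $d$. Distances $0$ and $1$ contribute at most $2m$. Summing over $d<2m$ proves b.
\end{proof}

\subsection{The node rule}

A clan has a start time $t_0$ divisible by $K$. Its teams on level $j$ have start time $t_0+j\ell$, and their \emph{age} in cycle $t$ is $a=t-t_0-j\ell$. A team is \emph{active} at ages $1,\dots,2\ell-1$. Its intended size is $\lambda_t\omega(a)$, where
$$\omega(a)=\max\{0,\min\{a,2\ell-a\}\}$$
and $\lambda_t\in[4,320]$ is a scale that all nodes compute identically. An active team has one \emph{leader}, $Q$ seats for \emph{workers}, and on average $\beta$ \emph{fillers}, where
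$$Q=\lfloor\lambda_t\omega(a)\rfloor-2\ge2,\qquad \beta=\lambda_t\omega(a)-1-Q\in[1,2).$$
We set $Q=0$ at inactive ages, and write $Q'$ for the number of seats in the preceding cycle.

\emph{Epoch} $i\ge0$ consists of the cycles $t=iK+s$ with $1\le s\le K$. During it the nodes use
$$\mu=q^{-K}\lambda_{iK}/32\in[1/8,20],\qquad g(s)=q^{K+s}(K-s+\mu s)\quad(0\le s\le K).$$

The founder of a clan draws all the random numbers that the clan will need, and these are passed on to its members. The members can thus make common random choices without messages. Different choices use independent numbers. Algorithm~\ref{alg:clans} gives the rule.

\begin{algorithm}[h]
\caption{Auto-scaling by dyadic clans, cycle $t=iK+s$}\label{alg:clans}
\begin{enumerate}
\item \emph{Scale.} Every node sets $\lambda_t=\lambda_{t-1}\rho_t\,g(s-1)/g(s)$, clipped to $[4,320]$.
\item \emph{Founding.} The leader of a team of age $\ell+1$ founds the teams at the children of its vertex. If that vertex is $(0,m-1)$, it also founds the root teams of $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ new clans, with mean $\mu$. To found a team is to add its leader, a worker for each seat, and its first fillers.
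\item \emph{Reseating.} In a team of age $2,\dots,2\ell-1$, each of the $Q'$ old seats receives $\lfloor Q/Q'\rfloor$ of the new seats. A uniformly random set of $Q\bmod Q'$ old seats receives one more each. A worker whose seat receives none removes itself. Any other worker takes one of its new seats and adds workers for the rest. Seats received by a vacant seat stay vacant.
\item \emph{Fillers.} The old fillers remove themselves. The leader of an active team with abscissa $x$ (at age~1, its founder) adds
$$b=\lfloor(x+1)\beta+U_{x+1}\rfloor-\lfloor x\beta+U_x\rfloor\in\{0,1,2,3\}$$
fillers. The $U_x$ are independent and uniform on $[0,1)$, with a separate family for each clan, level and cycle.
\item \emph{Retirement.} After these actions, the members of teams of age $2\ell$ remove themselves.
\end{enumerate}
\end{algorithm}

For the initial configuration, take $\lceil n/(32Kq^K)\rceil$ clans with start time $-K$ and simulate their first $K$ cycles, including crashes, with $\lambda_t=32$ for $t\le0$. The rule itself does not use $n$, and a node stores $O(K^2)$ real numbers.

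\subsection{Accuracy and turnover}

We allow $W_t\in[n,2n]$ to be any function of $N_0,\dots,N_{t-1}$. In conditional statements, the past excludes random numbers that have been drawn but not yet used. For $z\ge1$, put
$$\gamma=\f\ell+\f\ln m+1/K,\qquad \zeta=\sqrt{\gamma nz}+\sqrt\ell\,z .$$

We use two standard bounds, each with failure probability at most $2e^{-z}$. A sum of $v$ independent terms, each with range of length at most $w$, is within $w\sqrt{vz}$ of its mean (Hoeffding \cite{hoeffding}). A martingale with increments bounded by $w$ and total conditional variance at most $v$ ends within $C(\sqrt{vz}+wz)$ of its start (Bernstein's inequality, in the form of \cite{freedman}). For sums of independent Bernoulli variables, the latter bound uses only the moment generating function. It therefore also applies to a variable with the same mean and a smaller moment generating function. This covers sampling without replacement, by comparison with sampling with replacement \cite[Theorem 4]{hoeffding}.

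Fix a cycle $t=iK+s$ of epoch $i$. Only two generations of clans are involved: the $Y$ \emph{old} clans with start time $(i-1)K$, and the $Y'\le20Y$ \emph{young} clans with start time $iK$. Call the epoch \emph{regular} if
$$n/64\le Yg(0)\le3n/32 .$$
A \emph{cohort} is the set of all founded teams with a given start time. The teams active in cycle $t-1$ or $t$ belong to two cohorts. In a regular epoch, $Y+Y'\le Cn/K$ and each of these cohorts has at most $Cn/\ell$ teams.

For an active team $v$, let $\chi_v(t)$ indicate that its leader is alive after cycle $t$, and let $f_v(t)$ be the fraction of its seats that are then occupied. At age $0$ we set both to $1$. With sums over the founded active teams, and $a$ denoting their ages, define $G_t$, $V_t$, $F_t$ and $E_t$ by
\begin{equation}\label{eq:decomp}
G_t=\sum_vq^a\omega(a),\quad V_t=\sum_vQ\,(f_v(t)-q^a),\quad N_t=\lambda_tG_t+V_t+F_t,\quad E_t=G_t-Yg(s).
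\end{equation}
The same definitions apply at time $t-1$, where $E_{t-1}=G_{t-1}-Yg(s-1)$ always uses the $Y$ and $g$ of epoch $i$. The terms $E$, $F$ and $V$ measure the effects of missing teams, of leaders and fillers, and of vacant seats.

\begin{lemma}\label{lem:estimates}
Outside an event of probability $Ce^{-z}$, if epoch $i$ is regular, the following hold for $t'\in\{t-1,t\}$.
\begin{itemize}
\item[a.] $|Y'-\mu q^KY|\le C\sqrt{nz/K}$, $\ |E_{t'}|\le C\sqrt{nKz}$, and $|E_t-qE_{t-1}|\le C\zeta$.
\item[b.] $|F_{t'}|\le C\zeta$.
\item[c.] For each cohort active at time $t'$, with age $a$, the sum $\Phi(t')=\sum_v(f_v(t')-q^a)$ satisfies $|\Phi(t')|\le C(\sqrt{\f nz}+z)$.
\item[d.] For each cohort active in cycle $t$, the number of occupied seats just before the crashes is within $C\zeta$ of $Q\sum_vf_v(t-1)$, and $\big|Q\sum_v(f_v(t)-qf_v(t-1))\big|\le C\zeta$.
\end{itemize}
\end{lemma}

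\begin{proof}
Regularity is determined when the old clans are founded, so we may condition on it. For every vertex of a founded clan, draw in advance $2\ell$ crash trials for its leader, whether or not its team is ever founded. Given the number of clans in a generation, their trials are independent.

\medskip
\noindent\textbf{Part a.} Call a vertex \emph{open} if its leader passes the first $\ell$ trials. This has probability $p=q^\ell$. A team is founded exactly when all its proper ancestors are open. An old clan reaches the step of founding new clans with probability $p^m=q^K$. Apply Hoeffding's bound to the number of such clans, and then, given the past, to the roundings of $\mu$. As $\mu\le20$, the first estimate follows.

Let $S_d$ be the number of teams founded on level $d$ in one generation, and take expectations given the number of its clans. Each clan contributes at most $m$, so
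\begin{equation}\label{eq:level}
|S_d-\E S_d|\le Cm\sqrt{nz/K}.
\end{equation}
The difference $S_d-pS_{d-1}$ is more concentrated. Reveal which vertices are open one at a time, level by level. Let $n_d(v)$ be the number of descendants of $v$ on level $d$. If $v$ is founded and lies on level $d'\le d-2$, then opening it rather than closing it changes the conditional expectation of the difference by
$$p^{d-d'-1}\big(n_d(v)-n_{d-1}(v)\big).$$
This is at most $1$ in absolute value by Lemma~\ref{lem:tree}a. On level $d-1$ the change is at most $2$. It is zero unless $v$ is founded and belongs to level $d-1$ or its ancestors. By Lemma~\ref{lem:tree}b, the total conditional variance is at most $C(1-p)(n/K)m\ln m\le C\f n\ln m$. Hence
\begin{equation}\label{eq:slope}
|S_d-pS_{d-1}-\E(S_d-pS_{d-1})|\le C\zeta .
\end{equation}

Write $s=j\ell+a$ with $1\le a\le\ell$. For $d\in\{j-1,j\}$, let $X_d$ be the size of the cohort with start time $iK+d\ell$. It consists of level $m+d$ of the old clans and level $d$ of the young ones. Put
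$$D_d=X_d-Yp^{m+d}\big(m-1-d+\mu(d+1)\big).$$
Then $D_d$ is the sum of the two centered level counts and $(Y'-\mu q^KY)p^d(d+1)$. From (\ref{eq:level}), (\ref{eq:slope}) and the first estimate,
$$|D_d|\le Cm\sqrt{nz/K},\qquad |D_j-pD_{j-1}|\le C\zeta .$$
Now $G_t=q^a\big(aX_j+p(\ell-a)X_{j-1}\big)$. Substituting the definitions of $D_d$ and $g$ gives
$$E_t=q^a\big(aD_j+p(\ell-a)D_{j-1}\big).$$
The same formula with $a-1$ in place of $a$ gives $E_{t-1}$. This bounds $|E_{t'}|$ and shows that $E_t-qE_{t-1}=q^a(D_j-pD_{j-1})$.

\medskip
\noindent\textbf{Part b.} We treat time $t$, as time $t-1$ is identical. If $w_v$ fillers of team $v$ survive the cycle, the team contributes to $F_t$ the amount
$$\big(\chi_v(t)-q^a\big)+q\beta\big(\chi_v(t-1)-q^{a-1}\big)+\big(w_v-qb\chi_v(t-1)\big)+q\chi_v(t-1)(b-\beta).$$
Sum over a cohort, within which $\beta<2$ is common. Apart from the factor $q\beta$, the first two sums are centered binomial variables, given the size of the cohort. The third is a centered binomial variable, given the fillers added. Each has variance at most $C(n/\ell)\f\ell$, so each is at most $C\zeta$.

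For the fourth sum, write $b-\beta=\psi_{x+1}-\psi_x$, where $\psi_x=\lfloor x\beta+U_x\rfloor-x\beta$. Given the past, the $\psi_x$ are independent, centered and bounded by $1$. Within a level of a clan, the sum telescopes over each maximal run of adjacent founded teams with $\chi_v(t-1)=1$. Two terms remain per run.

Consider the vertices of this level and its ancestors whose leader fails one of its $2\ell$ trials. By Lemma~\ref{lem:tree}a, each deletes at most one interval from the level, and there are no other gaps. The number of runs is thus at most one more than the number of these vertices. In each generation, their total number is binomial, with mean at most $2\f\ell\cdot C(n/K)m\ln m\le C\f n\ln m$. Outside an event of probability $Ce^{-z}$, there are therefore at most $C(\gamma n+z)$ runs in all. Hoeffding's bound, given the past, now bounds the fourth sum by $C\zeta$.

\medskip
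\noindent\textbf{Part c.} Given the past before a cycle $u$ in which the cohort is active, the variables $f_v(u)$ are independent with means $qf_v(u-1)$, whatever the reading is. For every real $y$, the product
$$\prod_v\left(1+(e^y-1)\,q^{t'-u}f_v(u)\right)$$
is therefore a martingale in $u$, from the start time of the cohort to $t'$. By convexity, its final value is at least $\exp(y\sum_vf_v(t'))$. So, given the size $X\le Cn/\ell$ of the cohort, the moment generating function of $\sum_vf_v(t')$ is at most that of a binomial variable with parameters $X$ and $q^a$. That variable has variance at most $C\f n$, and Bernstein's bound applies.

\medskip
\noindent\textbf{Part d.} By Part c, the number of vacant seats after cycle $t-1$ is at most $C\ell(\f n+z)$. Given the past, the number of occupied seats of a team after reseating has mean $Qf_v(t-1)$. Its only random part is the number of vacant seats in the random set. This is a sample without replacement whose mean is at most the number of vacancies of the team. Teams sample independently, so the total deviation is at most
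$$C\left(\sqrt{\ell(\f n+z)z}+z\right)\le C\zeta .$$
At age~1 all seats are occupied and there is no deviation. The subsequent crashes, among at most $Cn$ workers, add a centered binomial variable of variance at most $C\f n$. This gives the second estimate.
\end{proof}

These estimates give a guarantee for Algorithm~\ref{alg:clans} that does not need the restrictions on $\e$ and $\eta$ made in Section~\ref{sec:analysis}.

\begin{theorem}\label{th:upper}
Let $\ell\ge1$ be an integer, $m\ge2$ a power of two, and $K=\ell m\le1/(2\f)$. Start Algorithm~\ref{alg:clans} from the configuration above, with workloads in $[n,2n]$ that may depend on the earlier system sizes. For all $t\ge1$ and $z\ge1$, with probability at least $1-Ce^{-z}-Cte^{-cn/K}$,
$$|N_t-W_t|\le C\zeta\qquad\text{and}\qquad R_t\le(N_{t-1}-W_t)^++Cn/\ell+C\zeta .$$
\end{theorem}

\begin{proof}
We may assume that $n/K$ exceeds a large constant, since otherwise the statement is vacuous for large $C$.

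\medskip
\noindent\textbf{Step 1: the epochs are regular and the scale is not clipped.} Apply Lemma~\ref{lem:estimates} to every cycle up to $t$, with $z_0=c_0n/K$ in place of $z$. The exceptional probability is at most $Cte^{-z_0}$. Write $M_s=Yg(s)$. Since $Q\le C\ell$, $\ell\le K$ and $\gamma\le C$, all the error terms in (\ref{eq:decomp}) are at most $C\sqrt{c_0}\,n$. For small $c_0$, every regular epoch thus satisfies
\begin{equation}\label{eq:coarse}
|N_{iK+s}-\lambda_{iK+s}M_s|\le n/1000,\qquad |Y'g(0)-M_K|\le n/1000,
\end{equation}
for $0\le s\le K$ with $iK+s\le t$.

We show by induction that every epoch up to cycle $t$ is regular and begins with $0.9n\le N_{iK}\le2.3n$. For epoch~0, this follows from the initial configuration and (\ref{eq:coarse}). If it holds for epoch $i$, the choice of $\mu$ gives
$$32M_K=\lambda_{iK}M_0\in[0.89n,\,2.31n].$$
The next epoch is then regular by (\ref{eq:coarse}). Moreover,
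$$M_s=q^s(1-s/K)M_0+q^{s-K}(s/K)M_K\in[n/128,\,3n/16].$$
As the scale is at least $4$, (\ref{eq:coarse}) shows that $\kappa_s:=N_{iK+s}/(\lambda_{iK+s}M_s)$ lies in $[0.96,1.04]$. The scale computed in cycle $iK+s$ is $W_{iK+s}/(\kappa_{s-1}M_s)\in[4,320]$, so it is not clipped. It follows that $N_{iK+s}=W_{iK+s}\kappa_s/\kappa_{s-1}\in[0.9n,2.3n]$, which completes the induction.

\medskip
\noindent\textbf{Step 2: accuracy.} Now apply Lemma~\ref{lem:estimates} to cycle $t=iK+s$ with the given $z$. Put $r=g(s)/g(s-1)$. We have $|r-q|\le C/K$. By Step~1, $\rho_t\lambda_{t-1}=r\lambda_t$, and in particular $\rho_t\le C$. From (\ref{eq:decomp}) and $W_t=\rho_tN_{t-1}$,
$$N_t-W_t=\lambda_t\big(E_t-qE_{t-1}+(q-r)E_{t-1}\big)+(F_t-\rho_tF_{t-1})+(V_t-\rho_tV_{t-1}).$$
The first two terms are $O(\zeta)$ by Parts a and b. Each of the two cohorts contributes to the third term
$$Q\sum_v\big(f_v(t)-qf_v(t-1)\big)+(qQ-\rho_tQ')\,\Phi(t-1).$$
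Here the first summand is zero at age $2\ell$, and $\Phi(t-1)=0$ at age~1. Since $\omega\le\ell\le K$ and $\omega$ changes by at most one per cycle,
\begin{equation}\label{eq:seats}
qQ-\rho_tQ'=\lambda_t\big(q\omega(a)-r\omega(a-1)\big)+O(1)=O(1).
\end{equation}
Parts c and d therefore bound the third term by $C\zeta$.

\medskip
\noindent\textbf{Step 3: turnover.} Fillers and retiring teams cause $O(1)$ removals per team, hence $O(n/\ell)$ in all. Reseating removes workers only in a cohort with $Q<Q'$. By Part d, it then removes at most $(Q'-Q)\sum_vf_v(t-1)+C\zeta$ of them. By (\ref{eq:seats}), $Q'-Q\le(1-\rho_t)^+Q'+C$. The numbers $Q'f_v(t-1)$ sum to at most $N_{t-1}$ over both cohorts, and $(1-\rho_t)^+N_{t-1}=(N_{t-1}-W_t)^+$. This proves the bound on $R_t$.
\end{proof}

\subsection{Tuning the parameters}

It remains to choose $\ell$ and $m$ from the requirements. The following theorem is the precise form of Eq.~(\ref{eq:main}).

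\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that the following holds. Let
$$0<\f\le c,\qquad \f\le\theta\le\infty,\qquad \eta\le\f^2,\qquad \e\le\min\{c\f,\theta^2\},\qquad 1/\f\le H\le\eta^{-(\f/\e)^2},$$
and put $\Gamma=\f/\theta+\f\ln(1/\f)$.
\begin{itemize}
\item[a.] If $n<c\,\Gamma\e^{-2}\ln(1/\eta)$, no algorithm is $(\e,\eta,\theta)$-correct at size $n$ for $H$ cycles.
\item[b.] If $n\ge C\,\Gamma\e^{-2}\ln(1/\eta)$, such an algorithm exists.
\end{itemize}
\end{theorem}

\begin{proof}
Part a follows from Theorem~\ref{th:lower}. For Part b, let $c_2$ and $C_2\ge1$ be the constants of Theorem~\ref{th:upper}, and set
$$\ell=\max\{1,\lceil2C_2/\theta\rceil\},\qquad z=\ln(2C_2/\eta).$$
If $\ell>1/(4\f)$, then $\Gamma$ is bounded below by an absolute constant, and DEPAS suffices by Theorem~\ref{th:depas}.

Otherwise, let $m\ge2$ be the largest power of two with $\ell m\le1/(2\f)$. Then $K>1/(4\f)$, so $\gamma=O(\Gamma)$. Also $\ell=O(\Gamma/\f)=O(\Gamma/\e)$. For large $C$, the assumption on $n$ gives
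$$C_2\zeta\le\e n/3,\qquad c_2n/K\ge2(\f/\e)^2z .$$
By the first inequality and $C_2/\ell+\e/3\le\theta$, the conclusion of Theorem~\ref{th:upper} makes cycle $t$ $\theta$-correct. By the second, the failure probability is at most $\eta/2+\eta/2$ for every $t\le H$.
\end{proof}

\section{Related work}
\label{sec:related}

DEPAS was introduced and evaluated by simulation in \cite{depas}. The closest work to ours is \cite{ckp}, which bounds the correctness probability of one crash-free cycle of that rule. Caprarescu and Petcu \cite{hetero} extend the rule to unequal capacities and prove that it is unbiased. Montresor and Zandonati \cite{slicing} use similar random decisions to maintain a slice of a peer-to-peer network, with the help of a counting protocol. Mukherjee et al.\ \cite{tabs} and Anselmi \cite{anselmi} analyze auto-scaling together with queueing through fluid limits. We know of no earlier lower bound for auto-scaling with inherited state, and no earlier algorithm in the present model that improves the order of the size bound in \cite{ckp}.

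Goldwasser et al.\ \cite{gossip} also study agents that replicate and destroy themselves. Their agents have little memory, exchange messages and face adversarial insertions and deletions, and the goal is to stay within a constant factor of a fixed size. Here memory is free, there are no messages, and the quantity of interest is the precision with which a moving target can be followed.

Several ingredients of our proofs are known. The grouping argument in Lemma~\ref{lem:coins} is due to Montgomery-Smith \cite{ms}. Monotone grid trees are studied as rectilinear Steiner arborescences \cite{rsa} and as consistent digital rays \cite{rays}. Ranking grid lines by their divisibility by two appears in Aldous's model of road networks \cite{aldous}. The filler rule is a variant of systematic sampling \cite{madow}. The idea of limiting inherited damage through a hierarchy of lineages occurs in the tissue model of Der\'enyi and Sz\"oll\H{o}si \cite{tissue}, where the cost is the number of cell divisions along a lineage.

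\section{Conclusions}
\label{sec:conclusion}

In the regime of Theorem~\ref{th:main}, the best possible improvement of the DEPAS size bound is to multiply it by a factor of order $\f/\theta+\f\ln(1/\f)$. The first term is the ratio of crashes to planned replacements. The second cannot be removed by any amount of memory or turnover.

The result is asymptotic, and we have neither optimized the constants nor run experiments. The algorithm starts from a prepared state and relies on all nodes reading the same load. Theorem~\ref{th:upper} also applies to wider load intervals and lower confidence, but we have no matching lower bound when $\e>\min\{c\f,\theta^2\}$ or $\eta>\f^2$. The optimal size in those ranges remains open.

\end{document}
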